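# The Exact Price of a Finite Horizon in Training Residual Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The Model Predictive Control (MPC) framework of Ren and Li connects the Forward-Forward algorithm to back-propagation by letting gradients travel through at most $h$ blocks. We determine the best training loss that a horizon $h$ permits. We consider residual networks of depth $T$ whose nonlinear blocks are randomly oriented and each write into a fraction $\delta<1/h$ of the state space. No method of horizon $h$, whatever its local losses and optimizer, brings the relative loss asymptotically below
$$\Lambda_h=\frac{(1-h\delta)^{T-h+1}}{(1-(h-1)\delta)^{T-h}}$$
with a number of sample passes sublinear in the width. Classical receding-horizon training attains this value. We also analyze the simultaneous update of Ren and Li on linear blocks. Its stationary loss has a closed form and is strictly suboptimal at every intermediate horizon. In deep networks the update diverges once $(h-1)\delta\ge 1/e$.

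## 1 Introduction

Back-propagation (BP) sends one error signal through an entire network and stores the activations along the way. The Forward-Forward (FF) algorithm [2] gives every block its own loss, which saves memory and usually costs accuracy. Ren and Li [1] placed both in one family, in which block $t$ follows the gradient of the loss $h$ blocks ahead. Memory grows linearly in $h$. For deep linear networks, their result is that the angle $\theta_h$ between this gradient and the true one satisfies $1-\cos^2\theta_h=O((1-h/T)^3)$. They use $\cos^2\theta_h$ as a proxy for performance, and leave open nonlinear networks, accurate estimates of the loss, and the choice of loss splitting.

How much accuracy does a horizon $h$ cost when it is used as well as possible? An angle at one point of one algorithm cannot answer this. It is not even clear that there must be a cost. For $h\ge2$ the windows overlap, so over many steps the last block influences the first. This indirect feedback has been proposed as the reason why overlapping methods work [3, 4].

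We answer the question exactly for residual networks with random bottlenecks. Our contributions are the following.

- We prove a lower bound on the loss of every adaptive method of horizon $h$. It holds for arbitrary nonlinear blocks, auxiliary losses and optimizers, with no linearization (Theorem 3.1(a)).
- We show that receding-horizon training attains the bound (Theorem 3.1(b)). That method uses no feedback from beyond its horizon, so indirect feedback brings no gain in this model.
- We compute the stationary loss of the update in [1] on linear blocks, and prove a transition from convergence to divergence (Theorem 3.5).
- We derive the smallest horizon that reaches a given loss.

Section 2 reviews related work. Section 3 gives the model and the theorems. Sections 4 and 5 treat horizon selection and an example, and Section 6 discusses limitations. The proofs are in the appendices.

## 2 Literature Review

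Overlapping local losses were introduced in LoCo [3] and in interlocking back-propagation [4], whose $n$-wise rule is the update of [1] with auxiliary heads. Gomez et al. [4] found that overlapping pairs of blocks beat disjoint pairs, and read this as evidence of end-to-end information flow. Remark 3.4 obtains this advantage without such a flow.

Most theory for local training concerns $h=1$. Huang et al. [5] bound the error of greedy residual training by boosting. Wu, Liu and Chen [6] give an upper bound on an error plateau for FF and analyze representation collapse. Prada et al. [7] bound the number of rounds that local messages need to deliver credit, whereas our obstruction persists long after the influence of every block has arrived. We know of no earlier matching upper and lower bounds on the loss as a function of the horizon.

The algorithm in our upper bound is the standard receding-horizon principle [8]. What is new is its optimality. Our lower bound uses the known fact that adaptivity does not help with one-sided products against a rotation-invariant matrix [9, 10]; see [11] for least squares without the transpose. The new step is to show that a finite horizon makes the access one-sided across every cut of a nonlinear network. Theorem 3.5 combines a Fock-space factorization in the manner of Haagerup [12] with a lattice form of Percus's inversion formula for hard rods [13]. The kernel that appears is the one Borodin associates with a loop-free Markov chain [14]. We prove the forms of these identities that we need.

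## 3 Finite-Horizon Training of Residual Networks

### 3.1 The Network

The state $x(t)\in\mathbb R^{n\times k}$ holds $k$ samples of width $n$. The input $x(0)$ and the label $y$ are arbitrary and deterministic. Let $R_0,\dots,R_{T-1}$ be independent Haar orthogonal $n\times n$ matrices. Let $B_t$ consist of the first $p$ columns of $R_t$, and put $\delta=p/n$. The network and its loss are
$$x(t+1)=x(t)+B_tF_t\big(R_t^\top x(t),u(t)\big),\qquad J(u)=L(x(T)),\quad L(x)=\tfrac12\|x-y\|_F^2. \tag{1}$$
We write $J_0=L(x(0))>0$.

The branch $F_t(z,u)\in\mathbb R^{p\times k}$ is any differentiable function, with any fixed convention for derivatives at ReLU kinks. It may be a deep subnetwork, read the whole state, and couple the samples. Thus each block works in its own random coordinates and has a frozen up-projection. One can also take $k=1$ and let $x$ stack the outputs on a whole training set. Then $B_t$ models the $p$ random features of block $t$.

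Throughout, $1\le h\le T$ and $h\delta<1$, since otherwise one window spans the state space. Limits $n\to\infty$ keep $T,h,\delta$ fixed.

### 3.2 Methods of Horizon $h$

As usual in first-order complexity, a method learns about the instance through an oracle. It knows the data and the functions $F_t$, but not the matrices $R_t$. A **step** has two parts.

1. The method chooses weights $u$. It receives $R_t^\top x(t)$ and $R_t^\top y$ for every $t$.
2. For each block $j$ it chooses $\xi_j\in\mathbb R^{n\times k}$, the gradient of any local loss at $x(j+1)$ in the coordinates of block $j$. It receives the back-propagated signals $b_j(t)$ for $j-h<t\le j$, defined by
$$P_j(j+1)=R_j\xi_j,\quad b_j(t)=B_t^\top P_j(t+1),\quad P_j(t)=P_j(t+1)+R_t(D_zF_t)^\top b_j(t). \tag{2}$$

The gradient of that local loss in $u(t)$ is $(D_uF_t)^\top b_j(t)$. A **method of horizon $h$** takes $q$ steps and outputs weights. Its choices are arbitrary measurable functions of everything received so far and of an independent random seed.

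The class contains the gradient of [1],
$$g_h(u(t))=\nabla_{u(t)}L\big(x(\min(t+h,T))\big). \tag{3}$$
It also allows any weighting of the losses within the horizon, trainable auxiliary heads on each block, mini-batches, momentum and Adam. The blocks may share their entire histories.

**Receding-horizon training** is one such method. It starts from $u=0$. In stage $j=0,\dots,T-1$, it runs gradient descent on $L(x(j+1))$ over the blocks $j-h<t\le j$, with earlier blocks frozen.

### 3.3 The Optimal Loss

Define
$$\kappa_j=\frac{\delta}{1-\min(j,h-1)\,\delta},\qquad \kappa=\kappa_{h-1},\qquad \Lambda_h=\prod_{j=0}^{T-1}(1-\kappa_j)=(1-h\delta)(1-\kappa)^{T-h}.$$

Call the problem *regular* if there is a constant $K$, independent of $n$, such that $J_0\le K$ and each $F_t$ is $C^2$ with
$$F_t(z,0)=0,\qquad \|DF_t\|,\ \|D^2F_t\|\le K,\qquad D_uF_t(D_uF_t)^\top\succeq K^{-1}I.$$
The branch $F_t(z,u)=u$ qualifies. For $k=1$, so does $F_t(z,(b,v))=b+\tanh(Cz+v)-\tanh(Cz)$ with $\|C\|$ bounded.

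**Theorem 3.1 (Optimal loss at horizon $h$).**

**(a)** *Fix any branches, any data, and any method of horizon $h$ with $q\ge1$ steps. Let $s>0$ satisfy $\beta:=(\sqrt{(q+2)k}+s)/\sqrt p<1$, and put $\theta=(1+\beta)^2/(1-\beta)^2$. With probability at least $1-2Te^{-s^2/2}$, the output satisfies*
$$J\ge J_0\prod_{j=0}^{T-1}(1-\theta\kappa_j)_+.$$
*In particular, if $qk=o(n)$, then $J\ge(\Lambda_h-o(1))J_0$ with probability tending to one.*

**(b)** *Let $0<\varepsilon<1/2$. On a regular problem, receding-horizon training achieves $J\le(\Lambda_h+\varepsilon)J_0$ with probability tending to one. It uses $O(\log(1/\varepsilon))$ steps, with a constant independent of $n$ and $k$.*

*A method of horizon $h$ with the same guarantee also exists when the input samples are distinct and each branch is a two-layer ReLU network, with biases and at least $2k$ hidden units, applied sample by sample.*

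The proof is in Appendix A. Each block can remove a fraction $\kappa_j$ of the error that lies outside the ranges of its $h-1$ predecessors. To do better, earlier blocks would have to steer the error toward its range. That requires a transpose product which the horizon withholds.

The value $\Lambda_h$ decreases strictly with $h$. It equals $(1-\delta)^T$ at $h=1$ and, if $T\delta<1$, equals $1-T\delta$ at $h=T$. Taking a limit in the formula and expanding gives the following.

**Corollary 3.2 (Deep limit).** *Let $T\to\infty$ with $T\delta\to\gamma$ and $h/T\to\alpha$, where $\alpha\gamma<1$. Then*
$$\Lambda_h\to\Lambda(\alpha)=(1-\alpha\gamma)\exp\Big(-\frac{(1-\alpha)\gamma}{1-\alpha\gamma}\Big). \tag{4}$$
*For $\gamma<1$, the excess $\Lambda(\alpha)-(1-\gamma)$ is asymptotic to $\gamma^2(1-\alpha)^2/(2(1-\gamma))$ as $\alpha\to1$. For $\gamma=1$, we have $\Lambda(\alpha)=(1-\alpha)/e$.*

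The cubic law for the angle in [1] suggests that the last part of the horizon is nearly worthless. For the attainable loss in model (1), its value is quadratic below the interpolation threshold $\gamma=1$ and exactly linear at the threshold.

**Remark 3.3.** The budget $o(n)$ cannot be replaced by $O(n)$. For $F_t(z,u)=u$ and $k=1$, a total of $Tp+1$ forward passes reveals every $R_{T-1}^\top B_t$. The global minimizer can then be computed without gradients. In this case, beating $\Lambda_h$ takes the same order of passes as finite differences.

**Remark 3.4.** The same proof applies if loss $j$ reaches the blocks $s_j,\dots,j$, for any nondecreasing sequence $s_j\le j$. One replaces $\min(j,h-1)$ by $j-s_j$. Disjoint groups of $h$ blocks therefore have optimal loss $(1-h\delta)^{T/h}$, which exceeds $\Lambda_h$ for $1<h<T$. So overlap helps. Yet receding-horizon training obtains the whole benefit, and its weights $u(t)$ do not depend on any block beyond $t+h-1$.

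### 3.4 The Simultaneous Update

The algorithm of [1] updates all blocks at once along (3). We analyze it for $k=1$ and linear blocks:
$$x(t+1)=x(t)+G_tu(t),\qquad \frac{du}{d\tau}=-g_h(u),\qquad u|_{\tau=0}=0. \tag{5}$$
Here the $G_t\in\mathbb R^{n\times p}$ have independent $N(0,1/n)$ entries. Conditionally on the matrices $G_t^\top G_t$, this is (1) with $F_t(z,u)=(G_t^\top G_t)^{1/2}u$.

As $n\to\infty$, the ratio $J(\tau)/J_0$ converges in probability to a deterministic curve $\mathcal J(\tau)$. This curve is the relative loss of a limiting linear flow, described in Appendix B.

Put $c_d=\bar c_d=1$ for all integers $d<h$. For $d\ge h$, put
$$c_d=-\kappa\sum_{i=1}^{h-1}c_{d-i},\qquad \bar c_d=\kappa\sum_{i=1}^{h-1}\bar c_{d-i}.$$
Define $T\times T$ matrices by $N_{ts}=\delta c_{s-t}^2$ and $\bar N_{ts}=\delta\bar c_{s-t}^2$. Write $\varrho$ for the spectral radius.

**Theorem 3.5 (Loss and stability of the simultaneous update).**

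**(a)** *If $\varrho(N)<1$, the limiting flow has a unique stationary point, with relative loss*
$$\frac{\Lambda_h^2}{\det(I-N)}.$$
*This equals $\Lambda_h$ for $h\in\{1,T\}$ and is strictly larger for $1<h<T$.*

**(b)** *If $\varrho(\bar N)<1$ and $(h-1)\delta\le2/5$, then $\mathcal J(\tau)$ converges exponentially to that value. Both conditions hold at every depth when $h\delta\le1/4$.*

**(c)** *If $\varrho(N)>1$, then $\limsup_{\tau\to\infty}\tau^{-1}\log\mathcal J(\tau)>0$. This holds for all sufficiently large $T$ when $(h-1)\delta\ge1/e$.*

For $h=2$ we have $N=\bar N$, so the threshold is sharp for $\delta\le2/5$.

## 4 Horizon Selection

Memory increases with $h$, so the cheapest horizon for a target relative loss $\varepsilon$ is the least $h$ with $\Lambda_h\le\varepsilon$. By Theorem 3.1, this choice is asymptotically optimal among all methods of Section 3.2 with $qk=o(n)$.

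In the deep limit, put $w=1-\alpha\gamma$. Then (4) reads $\Lambda=(w/e)\,e^{-(\gamma-1)/w}$. For $(1-\gamma)_+<\varepsilon<e^{-\gamma}$, solving $\Lambda=\varepsilon$ gives
$$\alpha^*=\frac1\gamma\left[1-e\varepsilon\,\exp W_0\Big(\frac{\gamma-1}{e\varepsilon}\Big)\right],$$
where $W_0$ is the principal branch of the Lambert function.

## 5 A Numerical Example

Take $\delta=1/4$ and $h=2$. The determinant $\det(I-N)$ is positive for $T\le8$ and negative for $T=9$. Since $N$ is entrywise nonnegative, this gives $\varrho(N)<1$ for $T\le8$ and $\varrho(N)>1$ for $T\ge9$. The relative losses below are evaluated from the theorems, without simulation.

| Depth $T$ | 4 | 6 | 8 | 9 |
|---|---|---|---|---|
| FF ($h=1$) | 0.316 | 0.178 | 0.100 | 0.075 |
| $h=2$, optimal | 0.222 | 0.099 | 0.044 | 0.029 |
| $h=2$, simultaneous | 0.286 | 0.229 | 0.386 | diverges |

Ren and Li conjectured that a longer horizon gives better performance. In this model that is true of the optimal method and false of the update (3).

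## 6 Discussion

We have determined the trade-off between horizon and training loss in a nonlinear model, and identified a method that attains it. Three limitations remain.

First, the model has frozen random up-projections and a squared training loss. We do not treat trainable up-projections or generalization.

Second, the lower bound concerns the oracle of Section 3.2 with $qk=o(n)$. It limits how far a backward signal travels and is not a bound on memory itself. Checkpointing, relayed synthetic gradients, and readouts shared in global coordinates fall outside the class.

Third, Theorem 3.5 takes the width to infinity before the training time. It does not decide convergence when $\varrho(N)\le1$ and the conditions of part (b) fail.

## Appendix A. Proof of Theorem 3.1

Write $e(t)=x(t)-y$, $V_t=\operatorname{range}B_t$ and $S_j=\sum_{j-h<t<j}V_t$, where block indices are nonnegative. Almost surely $p/\dim S_j^\perp=\kappa_j$. For a subspace $S$, let $\Pi_S$ be the orthogonal projection and let $\operatorname{dist}(e,S)=\|\Pi_{S^\perp}e\|_F$.

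We use the following bound [15, Theorem II.13]. For a standard Gaussian $a\times b$ matrix with $a\ge b$, each of
$$\sigma_{\max}\le\sqrt a+\sqrt b+s,\qquad \sigma_{\min}\ge\sqrt a-\sqrt b-s \tag{6}$$
fails with probability at most $e^{-s^2/2}$.

**Lemma A.1.** *Let $O$ be a Haar orthogonal map on a space of dimension $n'$, and let $W$ be a fixed $p$-dimensional subspace. A deterministic procedure adaptively queries $m=(q+2)k$ vectors $v_i$ and receives $O^\top v_i$. With probability at least $1-2e^{-s^2/2}$, every $v$ in the span of the queries satisfies*
$$\|\Pi_WO^\top v\|^2\le\theta\,\frac p{n'}\,\|v\|^2.$$

**Lemma A.2.** *For each $c\in\{0,\dots,T-1\}$, with probability at least $1-2e^{-s^2/2}$, the output weights satisfy*
$$\operatorname{dist}(e(c),S_c+V_c)^2\ge(1-\theta\kappa_c)\operatorname{dist}(e(c),S_c)^2.$$

We prove the theorem first and the lemmas afterwards.

**Proof of Theorem 3.1(a).** The columns of $e(c+1)-e(c)$ lie in $V_c$, and $S_{c+1}\subset S_c+V_c$. Hence
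$$\operatorname{dist}(e(c+1),S_{c+1})\ge\operatorname{dist}(e(c),S_c+V_c).$$
Apply Lemma A.2 for all $c$, take a union bound, and multiply. The bound follows because $S_0=\{0\}$ and $\|e(T)\|_F\ge\operatorname{dist}(e(T),S_T)$. For the last assertion take $s=n^{1/4}$. ∎

**Proof of Theorem 3.1(b).** We may represent $B_t=G_t(G_t^\top G_t)^{-1/2}$ with independent Gaussian $G_t$. By (6), with probability tending to one, every window matrix $[B_t]_{j-h<t\le j}$ has least singular value at least $\sigma=(1-\sqrt{h\delta})/3$.

*One stage.* During stage $j$ the quantity $\operatorname{dist}(e(j+1),S_j+V_j)$ is constant. Up to a constant, the stage loss is therefore
$$\mathcal E=\tfrac12\|\Pi_{S_j+V_j}e(j+1)\|_F^2.$$
Taking $P_j(j+1)=e(j+1)$ in (2) gives
$$\|B_t^\top e(j+1)\|_F\le\|b_j(t)\|_F+K\sum_{t<r\le j}\|b_j(r)\|_F.$$
With sums over the window, it follows that
$$\|\nabla\mathcal E\|^2\ge\frac1K\sum_t\|b_j(t)\|_F^2\ge\frac{\sum_t\|B_t^\top e(j+1)\|_F^2}{K(1+hK)^2}\ge\frac{2\sigma^2}{K(1+hK)^2}\,\mathcal E.$$

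The map from the window weights to $e(j+1)$ has first and second derivatives bounded in terms of $K$ and $h$. So the gradient and Hessian of $\mathcal E$ are uniformly bounded on the unit neighborhood of $\{L(x(j+1))\le J_0\}$. On this sublevel set, a small constant step size $\eta$ decreases $\mathcal E$ by at least $\frac\eta2\|\nabla\mathcal E\|^2$.

Each new block starts as the identity, so every stage starts with loss at most $J_0$. After $O(\log(1/\varepsilon))$ steps we have $\mathcal E\le\varepsilon J_0/(2T)$.

*All stages.* Let $r_j$ be $e(j+1)$ at the end of stage $j$, and let $r_{-1}=e(0)$. We have shown
$$\|r_j\|_F^2\le\operatorname{dist}(r_{j-1},S_j+V_j)^2+\frac{\varepsilon}{2T}\|e(0)\|_F^2.$$
Both $r_{j-1}$ and $S_j$ depend only on $R_0,\dots,R_{j-1}$. Given these, $\Pi_{S_j^\perp}V_j$ is a uniform $p$-dimensional subspace of $S_j^\perp$. Adding $V_j$ therefore multiplies the squared distance of each column by a Beta variable with mean $1-\kappa_j$ and variance $O(1/n)$. Thus, in probability and uniformly in $k$,
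$$\operatorname{dist}(r_{j-1},S_j+V_j)^2\le(1-\kappa_j+o(1))\|r_{j-1}\|_F^2.$$
Iterating proves the regular case.

*ReLU branches.* Given $k$ distinct inputs, choose a linear functional that separates them. A staircase in this functional, built from $2(k-1)$ units, takes any prescribed values at the inputs and is constant near each of them. So the method can realize any branch output with $D_zF_t=0$. It does this block by block, using one forward pass to read each input.

The signals (2) are then those of the network with $F_t(z,u)=u$. One step on that network is thus simulated in at most $T+1$ steps. That network is regular after rescaling the data, so the first case applies.

To keep the samples distinct at the next block, the method perturbs each output by an arbitrarily small amount. It simulates finitely many steps of a uniformly bounded linear iteration, so the effect on the final loss is arbitrarily small. ∎

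**Proof of Lemma A.1.** By Gram–Schmidt and padding, assume that the queries are orthonormal. Given the earlier answers, $O^\top v_i$ is uniform on the unit sphere orthogonal to them. The answers therefore span a uniform $m$-dimensional subspace. This subspace has the law of the range of a standard Gaussian $n'\times m$ matrix $H$. By (6) and $n'\ge p$,
$$\|\Pi_WH\|\le\sqrt p\,(1+\beta),\qquad \sigma_{\min}(H)\ge\sqrt{n'}\,(1-\beta)$$
with the stated probability. ∎

**Proof of Lemma A.2.** Put $S=S_c$ and $Q=\Pi_{S^\perp}$. Given all the $R_t$, let $O$ be the identity on $S$ and Haar orthogonal on $S^\perp$. Replace $R_t$ by $OR_t$ for every $t\ge c$. Since $S$ depends only on the earlier blocks, the rotated network has the original law. It suffices to prove the claim for the rotated network.

Condition on all the $R_t$ and on the seed of the method, so that only $O$ is random. We show that each step can be computed from $O^\top Qy$ and $O^\top Qx(c)$.

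*Forward pass.* Given the chosen weights, $x(0),\dots,x(c)$ do not involve $O$. For $t\ge c$, the states $\tilde x(t)=O^\top x(t)$ obey the unrotated recursion (1). They start from $\tilde x(c)=\Pi_Sx(c)+O^\top Qx(c)$. The values returned for these blocks are $R_t^\top\tilde x(t)$ and $R_t^\top(\Pi_Sy+O^\top Qy)$.

*Backward pass.* Given $\xi_j$, a signal with $j<c$ does not involve $O$. For $j\ge c$, the matrices $\tilde P_j(t)=O^\top P_j(t)$ obey the unrotated recursion (2) from $R_j\xi_j$ down to $t=c$. This gives $b_j(t)$ for $t\ge c$, and it gives $\tilde P_j(c)$.

If this signal reaches a block $t<c$, then $t>j-h\ge c-h$, so $V_t\subset S$ and $B_t^\top O=B_t^\top$. This is the only place where the horizon is used. It yields
$$b_j(t)=B_t^\top\tilde P_j(c)+\sum_{t<r<c}B_t^\top R_r(D_zF_r)^\top b_j(r),$$
which determines the remaining answers by descending induction.

The whole run is thus a deterministic procedure that queries $O^\top$ on the columns of $Qy$ and, in each step, on those of $Qx(c)$. Add the columns of $Qx(c)$ at the output weights. There are now $(q+2)k$ queries, and their span contains the columns of the final $Qe(c)$.

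Let $W=QV_c$, which has dimension $p$ almost surely. In the rotated network block $c$ has range $OV_c$, and $S+OV_c=S\oplus OW$. Hence
$$\operatorname{dist}(e(c),S+OV_c)^2=\|Qe(c)\|_F^2-\|\Pi_WO^\top Qe(c)\|_F^2.$$
Lemma A.1, applied on $S^\perp$, completes the proof. ∎

## Appendix B. Proof of Theorem 3.5

**The limiting flow.** In (5),
$$\dot u(t)=-G_t^*e(\min(t+h,T)),\qquad e(t+1)=e(t)+G_tu(t). \tag{7}$$
So $e(T)$ at time $\tau$ is an everywhere convergent power series in the matrices $G_tG_t^*$, applied to $e(0)$. These matrices have bounded norms with probability tending to one. They are asymptotically free, with free Poisson laws of rate $\delta$ [16]. By rotation invariance, $J(\tau)/J_0$ differs from the corresponding normalized trace by $o(1)$ in probability.

Let $\mathcal F$ be the full Fock space over $\mathbb C^T$, with vacuum $\Omega$ and creation operators $\ell_t$. These satisfy $\ell_t^*\ell_s=1_{t=s}I$ and $\ell_t^*\Omega=0$. The operators $(\ell_t+\sqrt\delta)(\ell_t+\sqrt\delta)^*$ are free in the vacuum state and have the same free Poisson laws [17].

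Therefore $\mathcal J(\tau)=\|e(T)\|^2$ for the flow (7) with $G_t=\ell_t+\sqrt\delta$ and $e(0)=\Omega$. On $\mathcal F^T$ this flow is
$$\dot u=-Mu-\sqrt\delta\,\mathbf 1\Omega,\qquad M=I+\delta A+\sqrt\delta\,(\mathbf L^*A+A\mathbf L).$$
Here $A_{ts}=1_{s<t+h}$, $\mathbf L=\operatorname{diag}(\ell_t)$, and $\mathbf 1$ is the all-ones vector. We write $\mathbf e_0$ for the first coordinate vector, so $A\mathbf e_0=\mathbf 1$.

**Auxiliary matrices.** Call $\rho\in\mathbb C^T$ *admissible* if $0<|\rho_t|\le\delta$ for all $t$. Extend it by zero to other indices and set
$$m_t=\sum_{t-h<r<t}\rho_r,\quad \nu_t=\frac{\rho_t}{1-m_t},\quad E_t=\prod_{r<t}(1-\nu_r),\quad d_t=\nu_tE_t,\quad z_t=\frac{d_t}{E_{t+h}}.$$
Note that $|\nu_t|\le\kappa<1$. Define $T\times T$ matrices by $Z=\operatorname{diag}(z_t)$ and
$$Y_{ts}=\begin{cases}\rho_s,&s<t+h,\\ -\nu_s\sum_{s-h<r<s}Y_{tr},&s\ge t+h,\end{cases}\qquad X_{ts}=\frac{d_t}{d_s}Y_{ts},\qquad (N_\rho)_{ts}=\frac{|X_{ts}|^2}{\delta}.$$
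Induction gives $|Y_{ts}|\le\delta\bar c_{s-t}$, so $\varrho(N_\rho)\le\varrho(\bar N)$. For $\rho=\delta\mathbf 1$ we have $Y_{ts}=\delta c_{s-t}$, $E_T=\Lambda_h$ and $d_0=\delta$, and $N_\rho$ is similar to $N$.

**Lemma B.1.** *For admissible $\rho$, we have $X=ZA(I-X)$. Equivalently, $I-X=(I+ZA)^{-1}$.*

**Lemma B.2.** *Suppose that $\rho$ is admissible, $\varrho(N_\rho)<1$, and*
$$\rho_t+\lambda z_t=\delta\qquad(0\le t<T). \tag{8}$$
*Then $\lambda+M$ is invertible, and*
$$(\lambda+M)^{-1}\delta\mathbf 1\Omega=\sum_{m\ge0}(-\delta^{-1/2}X\mathbf L)^mX\mathbf e_0\Omega.$$

**Lemma B.3.** *(i) If $(h-1)\delta\le2/5$, then (8) has an admissible solution for every $\lambda\in i\mathbb R$.*

*(ii) For $\lambda>0$, equation (8) has a positive admissible solution whose matrix $X$ is real-analytic in $\lambda$. This solution tends to $\delta\mathbf 1$ as $\lambda\to0$ and to $0$ as $\lambda\to\infty$.*

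**Proof of Theorem 3.5(a).** Apply Lemma B.2 with $\lambda=0$ and $\rho=\delta\mathbf 1$. The stationary point is unique and satisfies
$$u=-\delta^{-1/2}X\phi,\qquad \phi=\mathbf e_0\Omega+\mathbf Lu.$$
The components $\phi_s$ are mutually orthogonal. Put $v_s=\delta^2\|\phi_s\|^2/d_s^2$. Taking squared norms gives $v=\mathbf e_0+Nv$.

Next, $e(T)=\mathbf 1^\top(\phi+\sqrt\delta\,u)=\mathbf 1^\top(I-X)\phi$. The last row of $A$ is $\mathbf 1^\top$. By Lemma B.1, the entries of $\mathbf 1^\top(I-X)$ are therefore $X_{T-1,s}/z_{T-1}=\Lambda_h\delta/d_s$. So $\|e(T)\|^2=\Lambda_h^2\,\mathbf 1^\top v$.

Since $N\mathbf e_0=\delta\mathbf 1$, the matrix determinant lemma gives
$$\mathbf 1^\top v=1+\delta\mathbf 1^\top(I-N)^{-1}\mathbf 1=\frac{\det(I-N+\delta\mathbf 1\mathbf 1^\top)}{\det(I-N)}.$$
The numerator is $1$, because $\delta\mathbf 1\mathbf 1^\top-N$ is strictly upper triangular. This proves the formula.

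For the comparison, let $N_j$ be the leading $j\times j$ block of $N$, and let $D_j=\det(I-N_j)$. If $h=1$, then $D_T=(1-\delta)^T=\Lambda_1$. For $j\le h$ we have $D_j=1-j\delta$, which settles $h=T$. Since $N$ is Toeplitz, Cramer's rule gives
$$D_{j-1}/D_j=\sum_{m\ge0}(N_j^m)_{00}.$$
At $j=h$ this equals $1/(1-\kappa)$. For $j>h\ge2$ it is strictly larger, since all terms are nonnegative and the new closed walk $0\to1\to h\to0$ has weight $\delta^3$. Hence $D_T<(1-h\delta)(1-\kappa)^{T-h}=\Lambda_h$. ∎

**Proof of Theorem 3.5(b).** By Lemmas B.2 and B.3(i), $M$ has no spectrum on the imaginary axis. The hypotheses persist when $\delta$ decreases. The operator $M$ is norm-continuous in $\delta$ and equals $I$ at $\delta=0$. Its Riesz projection for the left half-plane is therefore continuous along this path, and so vanishes. Thus $\|e^{-\tau M}\|$ decays exponentially.

Now let $h\delta\le1/4$. Then $(h-1)\kappa\le1/3$, and induction gives $\bar c_d\le3^{-\lfloor d/h\rfloor}$ for $d\ge0$. Test $\bar N$ on the positive vector $(w^t)_t$ with $w=2^{1/h}$:
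$$\varrho(\bar N)\le\delta\sum_{d\in\mathbb Z}\bar c_d^2w^d\le\frac{\delta}{w-1}\Big(2+\sum_{j\ge1}(2/9)^j\Big)\le\frac{16\,h\delta}{7\ln2}<1.\qquad∎$$

**Proof of Theorem 3.5(c).** Suppose that $e(T)$ grows subexponentially in $\tau$. By (7) and descending induction on $t$, so do all $u(t)$ and $e(t)$. The Laplace transform $\hat u$ is then analytic on $\operatorname{Re}\lambda>0$, and $\psi(\lambda)=-\sqrt\delta\,\lambda\hat u(\lambda)$ solves $(\lambda+M)\psi=\delta\mathbf 1\Omega$.

Take $\rho$ from Lemma B.3(ii). For large $\lambda$ we have $\varrho(N_\rho)<1$, since $Y\to0$. By Lemma B.2, the component of $\psi$ in tensor degree $m$ is then $(-\delta^{-1/2}X\mathbf L)^mX\mathbf e_0\Omega$. Both sides are real-analytic, so this holds for all $\lambda>0$. Hence
$$\delta\sum_{m\ge0}\mathbf 1^\top N_\rho^{m+1}\mathbf e_0=\|\psi(\lambda)\|^2<\infty.$$
The vector $N_\rho\mathbf e_0$ is strictly positive, because $X_{t0}=d_t$. It follows that $\varrho(N_\rho)<1$ for every $\lambda>0$. Letting $\lambda\to0$ gives $\varrho(N)\le1$, which proves the first claim.

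For the second claim, note that $N\ge\delta A$ entrywise. The number of closed walks of length $m$ from a given point of $\mathbb Z$, with all increments at most $h-1$, is $\binom{mh-1}{m-1}$. For large $T$ this number is a diagonal entry of $A^m$, so it is at most $\varrho(A)^m$. Letting $m\to\infty$ gives
$$\liminf_{T\to\infty}\varrho(N)\ge\frac{\delta\,h^h}{(h-1)^{h-1}}>e(h-1)\delta\ge1.\qquad∎$$

**Proof of Lemma B.1.** Entry by entry, the claim is
$$E_{t+h}Y_{ts}=d_s1_{s<t+h}-\sum_{r<t+h}d_rY_{rs}. \tag{9}$$
Both sides are rational in $\rho$, so we may assume $\rho>0$.

Scan the sites $0,\dots,T-1$ in order. Mark site $s$ with probability $\nu_s$ if none of the preceding $h-1$ sites is marked. By induction, $s$ is marked with probability $\nu_s(1-m_s)=\rho_s$. The first mark is at $r$ with probability $d_r$, and there is no mark before $j$ with probability $E_j$.

For $s>t$, let $w_{ts}$ be the probability of a mark at $s$ given a mark at $t$. Put $w_{ts}=0$ for $s\le t$. Then $w_{ts}=0$ for $s<t+h$, and otherwise $w_{ts}=\nu_s(1-\sum_{s-h<r<s}w_{tr})$. Hence $Y_{ts}=\rho_s-w_{ts}$.

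If there is no mark before $t+h$, the process continues as it would after a mark at $t$. Decomposing according to the first mark gives
$$\rho_s=d_s1_{s<t+h}+\sum_{r<t+h}d_rw_{rs}+E_{t+h}w_{ts}.$$
Since $\sum_{r<t+h}d_r=1-E_{t+h}$, this is (9). ∎

**Proof of Lemma B.2.** The diagonal of Lemma B.1 reads $\rho_t/z_t=1-(AX)_{tt}$. Together with (8), it gives $\delta Z^{-1}+\operatorname{diag}(AX)=(\lambda+1)I$. Also $\mathbf L^*AX\mathbf L=\operatorname{diag}(AX)$ and $X(I+ZA)=(I+ZA)X=ZA$. Expanding with these identities shows that
$$\lambda+M=\delta Z^{-1}\big(I+\delta^{-1/2}\mathbf L^*X\big)(I+ZA)\big(I+\delta^{-1/2}X\mathbf L\big).$$

The $\ell_s$ are isometries with orthogonal ranges. So $\delta^{-1/2}X\mathbf L$ multiplies the vector of squared component norms by $N_\rho$, and has spectral radius below one. The same argument with $N_\rho^\top$ applies to the adjoint of $\delta^{-1/2}\mathbf L^*X$. All the factors are therefore invertible.

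The product of all factors except the last maps $X\mathbf e_0\Omega$ to $\delta\mathbf 1\Omega$. Inverting the last factor by its Neumann series gives the formula. ∎

**Proof of Lemma B.3.** Equation (8) says that $\rho$ is a fixed point of the map
$$\rho_t\mapsto\frac{\delta}{1+\lambda\zeta_t},\qquad \frac1{\zeta_t}=(1-m_t-\rho_t)\prod_{t<s<t+h}(1-\nu_s). \tag{10}$$

(i) By conjugation we may take $\lambda=i\omega$ with $\omega\ge0$. Let
$$\mathbb D=\{w:|w-\delta/2|\le\delta/2,\ \operatorname{Im}w\le0\}.$$
For $\rho\in\mathbb D^T$, both $m_t$ and $m_t+\rho_t$ lie in $h\mathbb D$. Consequently $\operatorname{Im}\nu_s\le0$, and
$$0\le\arg(1-m_t-\rho_t)\le\arcsin\frac{h\delta}{2-h\delta},\qquad 0\le\arg(1-\nu_s)\le\arcsin\kappa.$$
For $h\ge2$ the hypothesis gives $h\delta\le4/5$ and $(h-1)\kappa\le2/3$. By convexity of $\arcsin$, the arguments of the factors in (10) sum to at most $2\arcsin(2/3)<\pi/2$. For $h=1$ there is a single factor, with argument below $\pi/2$.

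Thus $i\omega\zeta_t$ lies in the closed first quadrant, and (10) maps $\mathbb D^T$ continuously into itself. Brouwer's theorem gives a fixed point. Its entries are nonzero, so it is admissible.

(ii) On $[0,\delta]^T$ the functions $\zeta_t$ lie between $1$ and a constant. Brouwer's theorem gives a positive fixed point, and (10) gives both limits.

For analyticity, note that a principal submatrix of $A$ is the all-ones matrix minus a strictly upper triangular $0/1$ matrix $U$. Subtracting its last row from the others shows that its determinant is the product of the superdiagonal entries of $U$. So $\det(I+ZA)$ is a polynomial in $z$ with nonnegative coefficients. With $z_t=e^{\mu_t}$, the function
$$\log\det(I+ZA)+\sum_t(\lambda z_t-\delta\mu_t)$$
therefore has a positive definite Hessian in $\mu$.

At our solution, Lemma B.1 shows that its partial derivatives are $X_{tt}+\lambda z_t-\delta=0$. So $\mu$ is its unique critical point. By the implicit function theorem, $\mu$ is real-analytic in $\lambda$, and hence so is $X=I-(I+ZA)^{-1}$. ∎
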